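# On local search with zero-cost flips for the generalized graph coloring problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the generalized graph coloring problem, the vertices of an edge-weighted graph receive $k$ colors and the total weight of the monochromatic edges is to be minimized. Local search that also accepts flips of zero cost ends in a *plateau optimum*, a coloring from which no sequence of such flips leads to an improvement. We show that finding a plateau optimum is NP-hard, already for two colors, unit weights and maximum degree four. In the graphs that we construct, every plateau optimum is a global optimum. Recognizing a plateau optimum is PSPACE-complete under the same restrictions. The degree bound is sharp: for two colors and maximum degree three, plateau optima can be recognized and found in polynomial time for arbitrary integer weights. Without the degree bound, both hardness results hold for every $k\ge 2$, and even an approximate plateau optimum is NP-hard to find.

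*Keywords:* Graph coloring; Local search; Plateau; Computational complexity

## 1. Introduction

An instance of the *generalized graph coloring problem* (GGCP) consists of a graph $G=(V,E)$, weights $w:E\to\mathbb Z$, and an integer $k\ge2$. The *cost* of a coloring $c:V\to\{1,\dots,k\}$ is the total weight of the edges whose end points have the same color, and a coloring of minimum cost is sought. For $k=2$ this is the max cut problem. A *flip* changes the color of one vertex, and a coloring is *FLIP-optimal* if no flip lowers its cost.

Much is known about FLIP-optimal colorings. With unit weights, one is reached after at most $|E|$ improving flips. With general weights, finding one is PLS-complete, as shown by Schäffer and Yannakakis [14] for $k=2$. Vredeveld and Lenstra [17] extended this to all $k$ and to larger neighborhoods. For $k=2$, iterative improvement takes polynomial time at maximum degree three [13] and may take exponential time at degree four [11], and the problem is PLS-complete at degree five [4]. In all these cases local optimization is presumably easier than global optimization: Johnson et al. [9] proved that no problem in PLS is NP-hard, unless NP = co-NP.

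The procedure of Carlson and Nemhauser [3], who introduced the GGCP, need not stop at a FLIP-optimal coloring. As noted in [17], it may continue with flips of zero cost, in the hope that an improving flip appears. Such sideways moves are a common ingredient of local search [15], and Frank et al. [6] studied experimentally which plateaus have an exit. We call a coloring *plateau-optimal* if its plateau has none. These colorings are the recurrent states of the random process that accepts every flip that does not raise the cost. They also form the sink equilibria [7] of the associated game, when indifferent players are allowed to move.

Several related problems are known to be hard. It is PSPACE-complete to recognize the sink equilibria of graphical games, which need not have a potential [5]. It is NP-hard to find two FLIP-optimal cuts of an unweighted graph [10], and to find a local minimizer of a quadratic function over a general polytope [1]. We are not aware of an earlier result on the complexity of finding a single plateau-optimal coloring.

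We show that zero-cost flips remove the gap between local and global optimization. Finding any plateau-optimal coloring, by any method, is NP-hard for $k=2$, unit weights and maximum degree four. So this problem cannot be reduced to a problem in PLS, unless NP = co-NP. Recognition is PSPACE-complete in the same setting. For $k=2$ and maximum degree three, both tasks take polynomial time, whatever the weights. The hardness results carry over to every $k\ge3$ with unit weights, but there our graphs have unbounded degree. We begin by characterizing plateau optima in terms of the quadratic program of [3].

## 2. Plateaus

A *descent* is a sequence of flips none of which raises the cost. The *plateau* of a coloring $c$ is the set of colorings that can be reached from $c$ by zero-cost flips. We say that $c$ is *plateau-optimal* if every coloring on its plateau is FLIP-optimal. Equivalently, no descent from $c$ lowers the cost. Every global optimum is plateau-optimal, and every descent from a plateau-optimal coloring ends in another one. We use the same terms for other cost functions on colorings.

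For $k=2$, call an edge *bad* if it has positive weight and is monochromatic, or has negative weight and is not. The other edges are *good*. Up to an additive constant, the cost is the sum of $|w_e|$ over the bad edges. Flipping a vertex turns its bad edges into good ones and conversely. A *signed graph* has weights $\pm1$ and may have parallel edges. We take its cost to be the number of bad edges.

## 3. Level sets and plateau-optimality

The program of Carlson and Nemhauser minimizes
$$f(x)=\frac12\sum_h\sum_{i,j}w_{ij}x_{hi}x_{hj}\quad\text{over}\quad X=\Big\{x\ge0:\ \sum_h x_{hi}=1\ \text{ for all } i\in V\Big\},$$
where $w_{ij}=0$ if $\{i,j\}\notin E$. Colorings are the integral points of $X$. Such a point satisfies the Karush–Kuhn–Tucker conditions if and only if it is FLIP-optimal [3,17]. Plateau-optimality has a continuous counterpart as well.

**Theorem 1.** *A coloring $c$ is plateau-optimal if and only if $f$ is constant on the connected component of $L=\{x\in X: f(x)\le f(c)\}$ that contains $c$.*

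**Proof.** A point $x\in X$ defines a random coloring, in which each vertex $i$ independently gets color $h$ with probability $x_{hi}$. Its expected cost is $f(x)$. In particular, $f$ is linear between two colorings that differ by a flip. A descent from $c$ therefore traces a path in $L$, which proves the 'if' part.

Let $c$ be plateau-optimal, with plateau $P$. Let $U$ be the set of points whose random coloring always lies in $P$. It is a union of faces of $X$, hence closed, and $f=f(c)$ on $U$. It suffices to show that $U$ is open in $L$.

Take $x\in U$, and let $F\subseteq P$ be the set of colorings that have positive probability under $x$. Let $Z$ be the set of pairs $(h,i)$ with $x_{hi}=0$; we view such a pair as the flip of $i$ to color $h$. Any $y\in X$ close to $x$ can be written as
$$y_i=x_i'+\sum_{h:(h,i)\in Z}y_{hi}(e_h-x'_i),\qquad i\in V,$$
where $e_h$ is a unit vector and $x'\in X$ is close to $x$ and has the same support. As $f$ is quadratic, and affine in the variables of each vertex,
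$$f(y)=f(c)+\sum_{p\in Z}\mu_p y_p+\sum_{\{p,q\}}\nu_{pq}y_py_q .$$
The last sum is over pairs of flips in $Z$ at distinct vertices. Here $\mu_p$ is the expected cost change of flip $p$ at a coloring drawn from $x'$, and $\mu_p+\mu_q+\nu_{pq}$ is the expected change when both $p$ and $q$ are made.

Call $p$ *free* if it has zero cost at every coloring in $F$. All colorings in $F$ are FLIP-optimal. So if $p$ is not free, then $\mu_p$ is positive and bounded away from zero near $x$, and $\mu_py_p$ dominates the quadratic terms that contain $y_p$. If $p$ and $q$ are free, then making both cannot lower the cost of a coloring in $F$, because the first leads to a coloring in $P$. Hence $\nu_{pq}\ge0$, with equality only if the double flip has zero cost throughout $F$.

It follows that, for $y\in L$ close enough to $x$, the flips $p$ with $y_p>0$ have zero cost throughout $F$, both singly and in pairs. The cost is a sum of terms that involve two vertices each, so any set of these flips at distinct vertices has zero cost. Thus $y\in U$. $\square$

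## 4. Plateau optima may be as hard to find as global optima

**Theorem 2.** *Let $k=2$. From an instance of 3SAT one can construct in polynomial time an integer $b$ and a simple graph with unit weights and maximum degree four, such that*

*(a) every plateau-optimal coloring is globally optimal;*

*(b) the optimum is $b$ if the instance is satisfiable, and $b+1$ otherwise.*

*Hence, finding a plateau-optimal 2-coloring of such a graph is NP-hard.*

Our gadgets imitate the AND and OR vertices of the constraint logic of Hearn and Demaine [8]. A reduction from constraint logic only has to deal with the states that can be reached from a given legal state. Part (a) asks for more: every coloring, including those in which the gadgets malfunction, must have a descent to a global optimum. We first show that certain vertices never obstruct a descent.

Let $A$ be an independent set in a signed graph. Suppose that each vertex of $A$ has even degree and is not incident to parallel edges. The *reduced cost* of a 2-coloring of $V\setminus A$ is the least cost of an extension to $V$. An extension that attains it is *tight*.

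**Lemma 1.** *Every coloring has a descent, within $A$, to a tight coloring. Every descent for the reduced cost can be simulated by a descent between tight colorings, starting from any tight extension. A coloring is plateau-optimal if and only if it is tight and its restriction is plateau-optimal for the reduced cost.*

**Proof.** The first statement holds because $A$ is independent. For $y\in A$, compare the numbers of bad edges at $y$ under its two colors. Their difference is even, and it changes by at most 2 when another vertex flips. So some color of $y$ is best both before and after that flip. To simulate a flip outside $A$, we first give each $y\in A$ such a color, at zero cost, and then make the flip. The result is again tight.

This proves the second statement and the 'only if' part of the third. Conversely, along a descent from a tight coloring, the reduced cost never exceeds the initial cost. If the restriction is plateau-optimal, the reduced cost therefore stays constant, and the cost cannot drop below it. $\square$

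Lemma 1 allows us to work with signed graphs. Replace each negative edge by a path of two positive edges, and let $A$ consist of the middle vertices. The new graph has unit weights, and its reduced cost is the cost of the signed graph. The degrees of the old vertices do not change.

*Ports and links.* A *port* is a pair of vertices $z,r$ with a sign $\varepsilon=\pm1$. Write the two colors as $\pm1$. The port is *active* if $c(z)+\varepsilon c(r)=0$, and *idle* otherwise. By choosing $\varepsilon$, we can let 'active' mean either equal or different colors.

Consider two disjoint ports, and put $s=c(z)+\varepsilon c(r)$ and $s'=c(z')+\varepsilon'c(r')$. To *link* them, we add two vertices $y,y'$ and join each to $z,r,z',r'$. The signs of these edges are chosen so that the numbers of bad edges at $y$ and $y'$ are
$$2-\tfrac12c(y)(s+s')\qquad\text{and}\qquad 2-\tfrac12c(y')(s-s').$$
The least value of their sum is $4-\max(|s|,|s'|)$. This is 4 if both ports are active, in which case the link is *violated*, and 2 otherwise. The added vertices have degree four, so Lemma 1 applies to them. From now on we use the reduced cost.

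To *mark* a port, we join its vertices by an edge that is bad exactly when the port is active.

*Gadgets.* There are two gadgets. Each has an output port 0 and input ports 1 and 2.

An *OR gadget* consists of three vertices and no edges. Its ports are the three pairs, each active when its colors are equal. Either one port or all three are active. A flip changes the state of two ports.

An *AND gadget* is a cycle $z_0z_1z_2r_2r_1r_0$. The edge $z_0r_0$ is positive and the other five are negative. Port $i$ is $\{z_i,r_i\}$. Port 0 is active when its colors differ, and ports 1 and 2 are active when their colors are equal. We call $z_0z_1$, $z_1z_2$, $r_0r_1$ and $r_1r_2$ the *rails*. The number of bad edges on the cycle is odd. If there is only one, it determines the active ports:

| bad edge | $z_0r_0$ | $z_0z_1$ or $r_0r_1$ | $z_1z_2$ or $r_1r_2$ | $z_2r_2$ |
|---|---|---|---|---|
| active ports | 1, 2 | 0, 1, 2 | 0, 2 | 0 |

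The AND gadget is *on* in the first of these cases and *off* in the last. Flipping $z_2,z_1,z_0$ in this order takes it from off to on, with one bad edge throughout, and the reverse order takes it back. An OR gadget is *off* if port 0 is its only active port.

Suppose that each port is either marked or linked to exactly one port of another gadget. Then all degrees are at most four. Parallel edges have opposite signs, so the graph becomes simple when the negative edges are subdivided. Let $b$ be the number of AND gadgets plus twice the number of links, and define the *excess* as the reduced cost minus $b$. Each active marked port contributes 1 to the excess. The only other contributions come from *defects*, that is, violated links and AND gadgets with three or more bad edges. Each defect contributes at least 2.

The *price* $p_i$ of port $i$ of a gadget is 1 if the port is marked, 2 if it is linked to an active port, and 0 otherwise. The *load* of a gadget is the sum of the prices of its active ports plus, for an AND gadget, the number of bad edges on the cycle minus one. A flip in a gadget leaves its prices unchanged, and it changes the excess by the same amount as its load.

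**Lemma 2.** *If the input ports of a gadget are unmarked and its load is at least $p_0$, then some descent within the gadget switches it off.*

**Proof.** Consider an OR gadget that is not off. If all ports are active, flip the vertex shared by ports 1 and 2. If only input port $i$ is active, then $p_i\ge p_0$, and we flip the vertex shared by ports $i$ and 0.

For an AND gadget, we first make port 1 idle. Suppose that it is active. If some rail is bad, flip its end point in port 1. This does not increase the number of bad edges, and it makes port 1 idle. If no rail is bad, the gadget is on, and $p_1+p_2\ge p_0$. If $p_0=0$, flip $z_0$ at zero cost. Otherwise $p_i=2$ for some $i\in\{1,2\}$, and we flip $z_i$; this creates two bad edges and saves the price $p_i$. In both cases, port 1 is now idle or some rail is bad, and we proceed as before.

Next, for each bad rail, flip its end point in port $j\in\{0,2\}$. This repairs the rail and affects no other rail. The edge $z_jr_j$ of the cycle is bad exactly when port $j$ is idle. So the load changes by $-1+1-p_j$ or by $-1-1+p_j$, and neither is positive. In the end all rails are good and $z_1,r_1$ have different colors. The gadget is then off. $\square$

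**Proof of Theorem 2.** We may assume that each clause has three distinct variables and that each variable occurs with both signs. Introduce a new variable $\xi_{pq}$ for every positive occurrence $p$ and negative occurrence $q$ of the same variable. Replace $p$ by $\bigwedge_q\xi_{pq}$, and $q$ by $\bigwedge_p\neg\xi_{pq}$. Complementary occurrences cannot both be true, so the resulting formula $\Phi$ is satisfiable if and only if the original one is. Each literal of $\Phi$ occurs once.

Write $\Phi$ as a tree of binary AND and OR gates, and take a gadget for each gate. Mark the output port of the root. Link the output port of every other gate to the corresponding input port of its parent. The remaining input ports correspond to literals. Link the ports of complementary literals; they belong to different clauses, and hence to different gadgets.

Suppose that some coloring has excess 0. Set the literals with active ports to true, which is consistent, and complete the assignment arbitrarily. If the output port of a gadget is idle, then both of its input ports (AND) or one of them (OR) are active. An active input port belongs to a true literal or is linked to an idle output port. By induction, every gate with an idle output port is true. This includes the root, so $\Phi$ is satisfiable.

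Now let $c$ be plateau-optimal. We claim that $c$ has no defect. Otherwise some gadget has load at least 2. By Lemma 2 we can switch it off, after which its load is $p_0$. The cost cannot have dropped, so $p_0=2$. Thus the gadget is not the root, and the link to its parent is now violated. The parent then has load at least 2, and we repeat the argument. At the root we obtain a contradiction.

Hence $c$ has excess 0 or 1. It remains to show that excess 1 implies that $\Phi$ is unsatisfiable. In this case the root has load $p_0=1$, and we switch it off by Lemma 2. The output ports of its children then have price 0, so we can switch these off as well. Continuing down the tree, we switch off all gadgets.

Suppose that $\Phi$ has a satisfying assignment. Visit the true gates, children before parents. At an AND gate, switch the gadget on. At an OR gate, make one true input the active port, by a single flip. Each input port that becomes active has price 0, since it is linked to the idle output port of a true child or to the idle port of a false literal. The output port only changes from active to idle. So these flips form a descent, and the last one lowers the excess to 0. This contradicts the plateau-optimality of $c$.

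By Lemma 1, the conclusions carry over to the graph with unit weights. $\square$

The descents in this proof reach an improvement within $O(|V|)$ flips. The problem therefore remains NP-hard if we only ask for a coloring that has no improving descent of some fixed linear length.

We now pass to $k\ge3$ colors. Let $G$ have $n$ vertices, unit weights and at least one edge. Form $G_k$ by adding $k-2$ independent sets of $n+1$ vertices each, and joining every added vertex to all vertices outside its own set by edges of weight 1. A $k$-coloring of $G_k$ is *standard* if each added set is monochromatic and its color occurs nowhere else. Its restriction is a 2-coloring of $G$ of the same cost.

**Lemma 3.** *From every $k$-coloring of $G_k$, a descent to a standard coloring can be found in polynomial time. A standard coloring is plateau-optimal if and only if its restriction is a plateau-optimal 2-coloring of $G$.*

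**Proof.** The vertices of an added set are nonadjacent and have the same neighbors. So we can give them all the same cheapest color, one set at a time. As long as two sets share a color, move one of them to a color that no added set uses. Each of these flips removes at least $n+1$ monochromatic edges and creates at most $n$. Finally, move every vertex of $G$ that has the color of an added set to one of the two remaining colors. These flips are improving too.

A descent in $G$ is also one in $G_k$. Conversely, let the restriction be plateau-optimal. Every coloring on its plateau uses both colors, since $G$ has an edge. Hence every flip that leads from a corresponding standard coloring to a nonstandard one raises the cost. $\square$

Thus $G_k$ has the same optimum as $G$, and the cost of any plateau optimum of $G_k$ is the cost of a plateau optimum of $G$. This gives the following result.

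**Theorem 3.** *For every fixed $k\ge2$, finding a plateau-optimal coloring is NP-hard, even for graphs with unit weights in which every plateau-optimal coloring is globally optimal.*

Tolerating small improvements does not help. Call $c$ *$\rho$-plateau-optimal* if its cost is at most $\rho$ times the cost of every coloring that can be reached from $c$ by a descent.

**Theorem 4.** *There is a constant $\rho>1$ such that, for every fixed $k\ge2$, finding a $\rho$-plateau-optimal coloring is NP-hard for graphs with unit weights and unrestricted degrees.*

**Proof.** By Lemma 3 it suffices to take $k=2$, since $\rho$-plateau-optimality is preserved along a descent. There are rational constants $0<\alpha<\beta$ for which the following problem is NP-hard [2,12]: given a graph $H$ with $m$ edges, distinguish the case that some 2-coloring has at most $\alpha m$ monochromatic edges from the case that every 2-coloring has at least $\beta m$. Fix $\rho$ with $1<\rho<(1+\beta)/(1+\alpha)$. We may assume that $m$ is large.

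Take the vertices of $H$ and two new vertices $g,g'$. Regard $\{g,g'\}$ and each pair of vertices adjacent in $H$ as a port that is active when its colors are equal. Link $\{g,g'\}$ to each of the other $m$ ports, and join $g$ and $g'$ by $T=\lfloor2\beta m\rfloor$ negative edges. If $t$ edges of $H$ are monochromatic, the reduced cost is $2m+2t$ when $c(g)=c(g')$, and $2m+T$ otherwise.

Suppose that $H$ is of the first type and that $c$ has $t\ge\beta m$. Then $c$ costs at least $2m+T$. A descent can give $g$ and $g'$ different colors, recolor $H$ optimally at zero cost, and flip $g$. It ends with cost at most $2m+2\alpha m$, so $c$ is not $\rho$-plateau-optimal. Hence a $\rho$-plateau-optimal coloring has $t<\beta m$ exactly when $H$ is of the first type. $\square$

## 5. Plateau optima may be hard to recognize

A *constraint graph* is a loopless cubic graph whose vertices are labeled AND or OR, with the edges at each vertex numbered 0, 1, 2. An orientation is *legal* if every OR vertex has an incoming edge, and every AND vertex has edge 0 incoming or both edges 1 and 2 incoming. Hearn and Demaine [8] proved that the following problem is PSPACE-complete: given a legal orientation and an edge $e$, can $e$ be reversed by a sequence of single edge reversals through legal orientations?

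**Theorem 5.** *For every fixed $k\ge2$, it is PSPACE-complete to decide whether a given coloring of a graph with unit weights is plateau-optimal. For $k=2$ this holds at maximum degree four.*

**Proof.** An improving descent can be guessed one flip at a time, so the problem is in PSPACE by Savitch's theorem. By Lemma 3, it suffices to prove hardness for $k=2$.

We may assume that $e$ cannot be reversed at once. Take a gadget for each vertex of the constraint graph. Mark the two ports of $e$, and link the two ports of every other edge. We say that a coloring *fits* an orientation if it has no defect and all its active ports belong to incoming edges. By the description of the gadgets, the orientation is then legal.

Choose a coloring $c$ that fits the given orientation, with each AND gadget on or off and one active port in each OR gadget. The port at the head of $e$ is active and the port at its tail is idle, so $c$ has excess 1. We show that $e$ can be reversed if and only if $c$ is not plateau-optimal.

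Suppose that zero-cost flips lead from $c$ to an improving flip. No defect occurs along the way. The marked ports lie in different gadgets, so they keep their states until the last flip makes the port at the head of $e$ idle. Whenever a linked port is about to become active, the port linked to it is idle, and we direct their edge towards the former. In this way the coloring always fits the orientation. At the end both ports of $e$ are idle, and $e$ can be reversed.

Conversely, follow a sequence of legal reversals up to the first reversal of $e$. We maintain a fitting coloring of the same form as $c$. Suppose that an edge is to be turned away from a vertex at which its port is active. The other incoming edges satisfy the condition of that vertex, and all unmarked ports of incoming edges have price 0. At an OR vertex, we make the port of another incoming edge the active one. At an AND vertex all three edges must be incoming, and we switch between on and off. These flips have zero cost until the port at the head of $e$ becomes idle, which lowers the cost. This happens at the latest when $e$ is to be reversed. $\square$

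## 6. Plateau optima are easy to find at degree three

**Theorem 6.** *Let $k=2$, and let $G$ have maximum degree three and arbitrary integer weights. One can decide in polynomial time whether a coloring is plateau-optimal. From any coloring, one can find in polynomial time a descent to a plateau-optimal coloring.*

The theorem follows by applying Lemma 5 below repeatedly; Lemma 4 bounds the number of repetitions. We delete the edges of weight zero and treat the components separately. So assume that $G$ is connected and has $n\ge2$ vertices, and put $a_e=|w_e|>0$.

Poljak [13] proved a quadratic bound on the length of sequences of improving flips. We need a bound that still holds when zero-cost flips are interspersed.

**Lemma 4.** *Every descent contains at most $9n^2$ improving flips.*

**Proof.** Let $s_e=1$ if $e$ is bad and $s_e=-1$ otherwise. Flipping $v$ lowers the cost by $\sum_{e\ni v}a_es_e$. Number the edges at $v$ so that $a_1\ge a_2\ge a_3$, with weight 0 for missing edges. Define a symmetric matrix $\gamma^v$ as follows, all other entries being 0:

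- if $a_1\le a_2+a_3$, put $\gamma^v_{ef}=\frac12(a_e+a_f-a_g)$ whenever $\{e,f,g\}=\{1,2,3\}$;
- if $a_1>a_2+a_3$, put $\gamma^v_{12}=a_2$, $\gamma^v_{13}=a_3$ and $\gamma^v_{11}=a_1-a_2-a_3$.

The matrix is nonnegative, and row $e$ has sum $a_e$. So flipping $v$ lowers the cost by $\frac12\sum_{e,f}\gamma^v_{ef}(s_e+s_f)$. If $\gamma^v_{ef}>0$, then the set $\{e,f\}$ carries more than half of the weight at $v$. Hence $s_e+s_f\ge0$ at every flip of $v$ in a descent. At an improving flip, at least one of these sums equals 2.

Fix a descent, and let $y_{v,e}$ be the sum of the values of $s_e$ just before the flips of $v$. A flip of either end point of $e=\{u,v\}$ reverses the sign of $s_e$, so
$$y_{u,e}+y_{v,e}\le1. \tag{1}$$

Form a directed graph on the $2|E|$ pairs $(v,e)$ with $v\in e$. Whenever $\gamma^v_{ef}>0$ and $f=\{v,u\}$, include an arc from $(v,e)$ to $(u,f)$, with flow $\gamma^v_{ef}$ and length $y_{v,e}+y_{v,f}\ge0$. Each node $(v,e)$ has inflow and outflow $a_e$, so every arc lies on a directed cycle. The length of a cycle is a sum of at most $2|E|$ left-hand sides of (1). Hence every arc has length at most $2|E|\le3n$. There are at most $6n$ arcs, and each improving flip adds at least 2 to their total length. $\square$

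**Lemma 5.** *Given a coloring $c$, one can in polynomial time find a descent from $c$ that lowers the cost, or conclude that there is none.*

**Proof.** The edges at a vertex can be split in at most one way into two sets of equal weight. We call these sets its *sides*. A flip has zero cost if and only if the bad edges at the vertex form a side.

Suppose that $c$ is not plateau-optimal. Let $\sigma$ be a shortest sequence of zero-cost flips after which some vertex $x$ has an improving flip, and let $R$ be the set of bad edges at $x$ at that moment. We first bound the length of $\sigma$, by an argument similar to one used for chip firing [16].

Consider two consecutive flips of a vertex $v$ in $\sigma$. The bad edges at $v$ form a side just after the first and just before the second. So the numbers of flips that the neighbors of $v$ make in between are all even or all odd. Suppose that the even case occurs for some vertex, and take such a pair of flips at minimum distance in $\sigma$. If a neighbor flips in between, two consecutive flips of that neighbor form a closer pair of the even type. If no neighbor does, the pair can be deleted from $\sigma$. Both are impossible, so only the odd case occurs. Thus adjacent vertices flip alternately, and each vertex $v$ always flips with the same side $I_v$ bad.

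Suppose that every vertex flips in $\sigma$, and delete the first flip of each. At every remaining flip, and at the end, the vertex concerned and all its neighbors have then flipped exactly once less. So its edges are in the same state as before, contrary to the minimality of $\sigma$. Hence some vertex does not flip. The numbers of flips of adjacent vertices differ by at most one, so every vertex flips fewer than $n$ times.

We now show how to recover these flips. For a set $I$ of edges at $v$, define the following recursive procedure.

> PREPARE$(v,I)$. Consider the edges $e=\{v,u\}$ in turn. If $e$ is currently bad and not in $I$, or good and in $I$, do the following. Let $I'$ be the side of $u$ that contains $e$ if $e$ is bad, and the other side if $e$ is good. Call PREPARE$(u,I')$ and then flip $u$.

Append the improving flip of $x$ to $\sigma$. Order the flips partially, by letting a flip precede all later flips of the same or an adjacent vertex and taking the transitive closure. Suppose that the flips made so far form a downward closed set. Let $\varphi$ be the next flip of $v$, and let $I$ be the set of bad edges at $v$ just before $\varphi$ in $\sigma$. We claim that PREPARE$(v,I)$ makes exactly the missing predecessors of $\varphi$, in an order compatible with the partial order.

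We use induction on the position of $\varphi$ in $\sigma$. Let $e=\{v,u\}$. No flip of $u$ that follows $\varphi$ has been made. By alternation, at most one flip of $u$ that precedes $\varphi$ is missing. So one is missing exactly when the current state of $e$ disagrees with $I$. In that case it is the next flip of $u$, and in $\sigma$ it is made with $e$ in its current state. Hence $I'=I_u$, and the induction hypothesis applies to the recursive call. This proves the claim.

Let $t<n$ be the number of zero-cost flips of $x$ in $\sigma$. Repeat $t$ times: call PREPARE$(x,I_x)$ and flip $x$. Then call PREPARE$(x,R)$ and flip $x$. By the claim, this takes at most $n^2$ calls, and each flip has the same cost as in $\sigma$. So we obtain a descent that lowers the cost.

The algorithm tries all $O(n^2)$ choices of $x$, $t$, $I_x$ and $R$. It abandons a trial if a required side does not exist or the number of calls exceeds $n^2$. It accepts a trial only if its flips form a descent that lowers the cost. If no trial is accepted, then $c$ is plateau-optimal. $\square$
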